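# Walk-Length Lower Bounds for Seed-Set Expansion in Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds on the number of steps that higher-order random walks need for seed-set expansion. The bounds hold for all generalized PageRank weights, including weights chosen with knowledge of the true communities. In a dense hypergraph block model with hyperedges of size $d$, clique-expansion needs $j$ or $j+1$ steps, where $j$ is determined by the signal-to-noise ratio. The hybrid walk of order $r$ is no better than guessing with fewer than $(r-1)j$ steps, which is tight to within one step when $r\le d/2$. The tensor walk is no better than guessing with fewer than $(2d-1)j-3(d-1)$ steps. For $d=3$ we show that $5j+4$ steps suffice, so the factor five is exact.

## 1 Introduction

Seed-set expansion asks for the community that contains a few given vertices. A standard method starts a random walk at the seeds, records the landing probabilities (LPs) of each vertex after $0,1,\dots,K$ steps, and thresholds a weighted sum of them. Such a sum is called a generalized PageRank (GPR). For graph block models, Kloumann, Ugander and Kleinberg [1] derived weights from the centroids of the LPs in the two communities, and refined them with the Fisher discriminant. Li, Chien and Milenkovic [2] bounded the fluctuations around these centroids.

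On a hypergraph one must also choose the walk. The clique-expansion walk moves on a weighted graph obtained by projecting the hyperedges. The tensor walk remembers its last $d-1$ vertices [4, 5]. Chien, Li and Milenkovic [3] showed that the tensor walk has the larger mean-field centroid distance. They noted that it also appears to have the larger variance, which they did not analyze. To balance the two effects, they proposed projecting to an intermediate order $r$ and running the tensor walk there. They left the best choice of order open.

Existing results do not decide this question. Non-backtracking methods reach the Kesten–Stigum bound in hypergraph block models [6, 7], but they use a different operator. Low-degree lower bounds [8, 9] treat all polynomials of a given degree alike, and the $K$-step path counts of every order have degree at most $K$. The closest lower bound is that of Simchowitz, El Alaoui and Recht [10], who determine up to a constant factor how many matrix–vector products are needed to find a spike in a Gaussian matrix. Their result is an analogue of our case $r=2$. To compare different walks, the constant factor is needed.

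We show that, with a bounded seed set and a weak signal, no choice of weights turns the larger centroid distance into better classification. We prove the following.

- Every GPR of the order-$r$ walk has error tending to $1/2$ if it uses fewer than $(r-1)j$ steps. This covers the geometric and Fisher discriminants.
- For the tensor walk the factor is at least $2d-1$, which is more than twice the general factor $d-1$. The extra loss comes from paths that go around a hyperedge and return to the same vertex.
- Explicit GPRs match these bounds up to an additive constant when $r=2$, when $r\le d/2$, and when $r=d=3$. In particular, $r=2$ is the best order, which answers the question of [3] in this regime.

Our proofs expand the LPs in sums indexed by small hypergraphs. This technique is due to Janson [11] for random graph statistics, and Jones and Pesenti [12] developed it for iterative algorithms. Arbitrary weights can cancel the leading terms of the LPs, so we must control terms of every order of magnitude.

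Section 2 defines the walks, and Section 3 states the results. Section 4 proves the lower bounds, and Section 5 discusses the design of GPRs. The Supplement contains the proofs of four lemmas and of the upper bounds.

## 2 Preliminaries

### 2.1 Random walks of order $r$

Let $V=\{1,\dots,n\}$ and $d\ge3$. As in [3], hyperedges are multisets of size $d$, encoded by a symmetric $0/1$ tensor $A$. For $2\le r\le d$, define the partial clique-expansion
$$A^{(r)}_{v_1,\dots,v_r}=\sum_{v_{r+1},\dots,v_d\in V}A_{v_1,\dots,v_d}.$$
Let $y^{(0)}$ be the indicator of a seed tuple $(s_1,\dots,s_{r-1})$, and set
$$y^{(k+1)}_{v_2,\dots,v_r}=\sum_{v_1}y^{(k)}_{v_1,\dots,v_{r-1}}A^{(r)}_{v_1,\dots,v_r},\qquad x^{(k)}_v=\frac{\sum_{v_1,\dots,v_{r-2}}y^{(k)}_{v_1,\dots,v_{r-2},v}}{\|y^{(k)}\|_1}.$$
The numbers $x^{(k)}_v$ are the LPs. The cases $r=2$, $2<r<d$ and $r=d$ give the clique-expansion, hybrid and tensor walks of [3].

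### 2.2 The error of the best GPR

Suppose that $V=V_0\cup V_1$ and that the seeds lie in $V_0$. Define
$$\mathrm{err}_r(K)=\min_{\gamma\in\mathbb R^{K+1},\;t\in\mathbb R}\ \frac1n\Big|\,V_0\ \triangle\ \Big\{v:\sum_{k=0}^K\gamma_kx_v^{(k)}>t\Big\}\Big|.$$
The minimum is taken after the hypergraph and the communities are revealed. A lower bound on $\mathrm{err}_r(K)$ therefore applies to every method of choosing weights.

Throughout, $d$, $r$ and $K$ are fixed and $n\to\infty$. We write $\bar f$ and $\|f\|$ for the mean and root mean square of a function, and $\|f\|_B$ for its root mean square on a set $B$. Inner products are normalized in the same way.

## 3 The number of steps needed for classification

**Definition 3.1** ($d$-hSBM [3]). Let $|V_0|=|V_1|=n/2$, and let $\sigma_v=1$ on $V_0$ and $\sigma_v=-1$ on $V_1$. Each multiset is a hyperedge independently, with probability $p$ if all its vertices lie in one community and with probability $q<p$ otherwise. The seeds are drawn independently and uniformly from $V_0$.

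We fix $q\in(0,1)$. If $p$ is also fixed, one clique-expansion step separates the communities by Hoeffding's inequality. We therefore let $p\to q$. Put
$$\bar q=q+2^{1-d}(p-q),\qquad \theta=\frac{p-q}{p+(2^{d-1}-1)q},\qquad \lambda=\theta\,n^{(d-1)/2}.$$
Here $\theta$ is the decay rate of the clique-expansion centroid distance in [3], and $\lambda$ measures the signal-to-noise ratio. **All results assume that**
$$\lambda^2=\Theta(n^{1/\tau})\ \text{ for a fixed non-integer }\tau>1,\qquad\text{and we write } j=\lceil\tau\rceil. \tag{1}$$
Thus $\lambda^{2(j-1)}/n\to0$ and $\lambda^{2j}/n\to\infty$, both at a polynomial rate. All limits of errors are in probability.

### 3.1 Lower bounds

**Theorem 3.2.** Let $2\le r\le d$. If $K<(r-1)j$, then $\mathrm{err}_r(K)\to1/2$.

Our main result is a stronger bound for the tensor walk.

**Theorem 3.3.** If $K<(2d-1)j-3(d-1)$, then $\mathrm{err}_d(K)\to1/2$.

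*Remark 3.1.* The factor splits as $(d-1)+d$. The label of the seed is carried by chains of $j$ hyperedges, and the walk needs $(d-1)j$ steps to traverse one. By that time the LPs are dominated by shorter, uninformative chains, on which the walk has used its spare steps to go around hyperedges. Cancelling these terms costs about $dj$ more steps.

### 3.2 Matching upper bounds

**Theorem 3.4.** Suppose that $r=2$ or $r\le d/2$, and let $k=(r-1)j$. The set $\{v:x_v^{(k)}>x_v^{(k+1)}\}$ differs from $V_0$ in $o_P(n)$ vertices. Hence $\mathrm{err}_r((r-1)j+1)\to0$.

The idea of comparing consecutive iterates comes from Becchetti et al. [13], who used it on graphs.

**Theorem 3.5.** If $d=3$ and $\tau>2$, then $\mathrm{err}_3(5j+4)\to0$.

Theorems 3.2 and 3.4 together show that clique-expansion is the best order.

**Corollary 3.6.** Let $r\ge3$. Either $\mathrm{err}_r(K)\to1/2$, or $\mathrm{err}_2(\lfloor K/(r-1)\rfloor+1)\to0$.

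For example, take $d=3$, $q=1/2$ and $p=1/2+n^{-8/9}$, so that $j=5$. Six clique-expansion steps classify almost every vertex correctly. No GPR of the first 18 tensor steps beats guessing, while 29 tensor steps suffice.

## 4 Proofs

Put
$$N=A/\bar q-1,\qquad \Delta=\mathbb EN,\qquad W=N-\Delta,\qquad \kappa=(1-\bar q)/\bar q,\qquad \mu=\lambda^{1/(d-1)}.$$
The entries of $W$ are bounded, $\mathbb EW_e^2=\kappa+O(\theta)$, and $|\Delta_e|=O(\theta)$. Averaging $\Delta$ over all but two indices $u,v$ gives $\theta\sigma_u\sigma_v$. Averaging it over $d-1$ indices gives zero. Since $N_e\in\{\kappa,-1\}$,
$$N_e^2=\kappa+(\kappa-1)N_e. \tag{2}$$

### 4.1 Differences of LPs

Write a path as $v_{2-r},\dots,v_0,v_1,\dots,v_k$, where the first $r-1$ vertices are the seeds. The *window* at time $t$ is $(v_{t-r+1},\dots,v_t)$. Let $N_t$ be the value of $N$ on this window, averaged over its remaining $d-r$ indices.

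Let $f_k(v)$ be the average of $\prod_{t=1}^k(1+N_t)$ over all paths with $v_k=v$. Put $M_k=\bar f_k$ and $M_0=1$. Then $x^{(k)}=f_k/(nM_k)$.

A *pattern* of length $k$ is a sequence $c=(c_1,\dots,c_w)$ of *gaps* in $\{1,\dots,r-1\}$ with sum $k$. Its windows are those at the times $t_i=c_1+\dots+c_i$, and we put $t_0=0$. Let $h_k(v)$ be the average of $\sum_c\prod_iN_{t_i}$ over paths with $v_k=v$. Define $g_k(v)$ in the same way, but restrict to $c_1=r-1$ and average over $v_0$ as well.

Expand the product defining $f_k$. The terms without $N_k$ contribute $M_{k-1}$. In every other term, split off the last maximal run of overlapping windows. This gives
$$f_k=M_{k-1}+h_k+\sum_{m=1}^{k-1}M_{k-1-m}\,g_m. \tag{3}$$

**Lemma 4.1.** Suppose that $\epsilon\to0$ and $\bar h_k,\bar g_k=O_P(\epsilon^k)$ for $k\le K$. Then $M_k=1+o_P(1)$. With $\Lambda=M_K/M_{K-1}$, for $1\le k<K$ we have
$$u_k:=\Lambda f_k-f_{k+1}=\mathrm{const}+\Lambda h_k-h_{k+1}+\sum_{m=1}^kO_P(\epsilon^{k-m})\,g_m ,$$
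where the coefficients do not depend on the vertex.

*Proof.* Averaging (3) shows by induction that $M_k=1+o_P(1)$. It also shows that $\Lambda_k=M_k/M_{k-1}$ satisfies
$$\Lambda_k=1+\frac{\bar h_k}{M_{k-1}}+\sum_{m<k}\frac{\bar g_m}{\Lambda_{k-1}\cdots\Lambda_{k-m}}.$$
Subtracting consecutive instances gives
$$|\Lambda_{k+1}-\Lambda_k|=O_P\Big(\epsilon^k+\sum_{m<k}\epsilon^m|\Lambda_k-\Lambda_{k-m}|\Big).$$
By induction this is $O_P(\epsilon^k)$. The coefficient of $g_m$ in $u_k$ is $M_{k-1-m}(\Lambda_K-\Lambda_{k-m})$ for $m<k$, and $-1$ for $m=k$. ∎

### 4.2 Diagrams and the general lower bound

For the rest of this section we condition on the seeds. They are distinct with probability $1-o(1)$, and we denote their set by $S$.

A *diagram* $H$ is a set of edges, each a multiset of size $d$, on the seeds, a root $*$ and some *internal* vertices. Every edge contains an internal vertex, and every internal vertex lies in an edge. We identify diagrams that differ by a relabeling of the internal vertices, and write $|H|$ for the number of internal vertices. For $v\notin S$, let
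$$Z_H(v)=n^{-|H|/2}\sum_\varphi\prod_{e\in H}N_{\varphi(e)}.$$
Here $\varphi$ fixes the seeds, sends $*$ to $v$, and maps the internal vertices injectively into $V\setminus(S\cup\{v\})$. Let $Z_H^W$ be the same sum with $W$ in place of $N$. If no edge contains $*$, let $\zeta_H$ be the scalar obtained by summing over injections into $V\setminus S$ instead.

The *pieces* of $H$ are the classes of edges connected through internal vertices. We call $H$ *rooted* if every piece contains $*$, and *primitive* if it is rooted and has exactly one piece.

Put $L=(r-1)j-1$. We call $H$ *short* if $|H|\le dL$ and, for every $m$, any $m$ of its edges cover at most $L-1+(d-r)m$ internal vertices. For $r=d$ this just says $|H|<L$. There are finitely many short diagrams.

Partition $V\setminus S$ into boundedly many *cells*, according to which multisets on $S\cup\{v\}$ are hyperedges. On a cell, a sum of products of entries of $N$ can be *reduced* to a linear combination of the $Z_H$ in four steps.

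1. Split the sum according to which indices coincide with each other, with a seed, or with $v$.
2. Use (2) to replace each repeated edge by one copy or by none.
3. Absorb the edges within $S\cup\{v\}$ into the coefficient. They are constant on the cell.
4. Sum over the indices that no longer lie in any edge. We call these vertices *lost*. Each contributes a factor $(1+o(1))n$.

The following four lemmas are proved in Supplement A.

**Lemma 4.2.** Uniformly in $v$:

(i) $\mathbb EZ_H(v)^2=O(\mu^{2|H|})$ for every $H$, and the same holds for $\zeta_H$.

(ii) If $H$ is rooted, then $\mathbb EZ_H(v)^2=O(1+\mu^{2|H|+2}/n)$.

(iii) If $H$ is rooted and short, then $\mathbb E(Z_H(v)-Z^W_H(v))^2=o(1)$ and $\mathbb EZ_H(v)^2=O(1)$.

**Lemma 4.3.** On each cell, the following hold with random coefficients that do not depend on $v$.

(i) If $H$ is short and not primitive, then $Z_H$ is a polynomial of bounded degree in the $Z_G$ with $G$ short, primitive and $|G|<|H|$.

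(ii) If $H$ is not rooted, then $Z_H=\sum_GO_P(\mu^{|H|-|G|})Z_G$, summed over rooted $G$ with $|G|<|H|$.

Let $\mathbf Z(v)$ be the vector of all $Z_H(v)$ with $H$ short and primitive.

**Lemma 4.4.** After $o_P(n)$ vertices are discarded, the following holds for each cell $B$. The ratios $|B\cap V_0|/n$ and $|B\cap V_1|/n$ have the same positive limit. On both sets, every empirical joint moment of $\mathbf Z$ converges in probability to that of one fixed vector of independent, centered, nondegenerate Gaussians.

From now on we omit the discarded vertices. Call a function $F$ *blind* on $B$ if the numbers of vertices with $F>t$ in $B\cap V_0$ and in $B\cap V_1$ differ by $o_P(n)$, uniformly in $t$. If the optimal GPR is blind on every cell, then its error tends to $1/2$.

**Lemma 4.5.** Let $P$ be a polynomial of bounded degree with arbitrary random coefficients. If
$$\|F-P(\mathbf Z)\|_B\le o_P(1)\cdot\min_{t\in\mathbb R}\|P(\mathbf Z)-t\|_B,$$
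then $F$ is blind on $B$.

*Proof of Theorem 3.2.* Let $1\le k\le K\le L$, and reduce $f_k$. The summation indices are the $k-1$ intermediate vertices of the path and $d-r$ further indices for each window. Hence every diagram obtained is short. Also, $x^{(0)}$ vanishes off the seeds. By Lemma 4.3(i), every GPR equals a polynomial of bounded degree in $\mathbf Z$ on each cell. Lemma 4.5 shows that it is blind. ∎

### 4.3 The tensor walk

Let $r=d$. For $j=2$, Theorem 3.3 follows from Theorem 3.2, so assume $j\ge3$. Put
$$\rho=n^{-1/d},\qquad\eta=n^{1/d-1/2}.$$
Since $\eta\le n^{-1/6}$ and $\mu=O(n^{1/8})$, we have $\eta\mu\to0$.

For a pattern $c$ of length $\ell\ge2$, let $H(c)$ be the diagram formed by its windows on a path with distinct vertices, rooted at $v_\ell$. This diagram is primitive, and $|H(c)|=\ell-1$. It also determines $c$: the first window is the edge with the most seeds, and each later window is the remaining edge that has the largest intersection with the current one.

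If $c$ has exactly $b$ gaps equal to $d-1$, define
$$\beta_{H(c)}(\ell+da)=\kappa^a\binom{a+b}{b},\qquad a=0,1,2,\dots \tag{4}$$
Set $\beta_H(k)=0$ in all other cases. Let $D$ be the diagram with a single edge, consisting of the root and $d-1$ distinct internal vertices.

**Lemma 4.6.** On each cell,
$$h_k=\mathrm{const}+\rho^{k-1}\sum_H\eta^{|H|}\big(\beta_H(k)+o_P(1)\big)Z_H,\qquad g_k=\mathrm{const}+\rho^{k}\sum_H\eta^{|H|}O_P(1)Z_H,$$
where the sums run over boundedly many nonempty rooted diagrams. For $g_{d-1}$, the factor $O_P(1)$ equals $\mathbf 1\{H=D\}+o_P(1)$. Moreover, $\bar h_k,\bar g_k=O_P(\rho^k)$.

*Proof.* We reduce $h_k(v)$, $g_k(v)$ and $\bar h_k$, the last of these to the scalars $\zeta_H$. In $g_k(v)$ we read the path backwards, so that $v_0=v$. The number $k'$ of averaged positions is $k-1$, $k$ and $k$, respectively.

**Size of the coefficients.** Fix one term of the reduction, with diagram $H$ and $m$ lost vertices. Call a position in $\{1,\dots,k\}$ a *repeat* if its vertex is a seed or occurs earlier on the path. If there are $a$ repeats, then $k'=a+m+|H|$. The coefficient of the term is therefore $O(n^{-a-|H|/2})$. We claim that
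$$m\le(d-1)a. \tag{5}$$

The first appearance of a lost vertex lies in a segment $(t_{i-1},t_i]$, which has at most $d-1$ positions. The window at $t_i$ is then the first occurrence of its edge. That edge was deleted, so it has a second occurrence, and the last position of that occurrence is a repeat. Different segments give different edges, and hence different repeats. This proves (5).

It follows that $a\ge(k'-|H|)/d$. Since $\rho\eta=n^{-1/2}$, the coefficient is $O(\rho^{k'}\eta^{|H|})$. It is $o(\rho^{k'}\eta^{|H|})$ unless (5) is an equality.

**The case of equality for $h_k$.** Call an edge *special* if the segment of its first occurrence introduces $d-1$ lost vertices. Equality means that the repeats are exactly the ends of the second occurrences of special edges. In particular, every repeated edge is special and occurs exactly twice.

Two special edges share at most one entry, because the later one introduces $d-1$ new vertices. Windows at consecutive times share $d-1\ge2$ entries, so no two repeats are consecutive. If $t$ is a repeat, the vertex $v_{t-1}$ is therefore new, and the first occurrence of the edge must end at $t-1$. The path thus contains the stretch
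$$u,\ z_1,\dots,z_{d-1},\ u$$
with gaps $(d-1,1)$, where the $z_i$ are lost. We call this an *echo*.

An echo is followed either by the end of the path or by a gap $d-1$. Otherwise the next window would contain the lost vertex $z_{d-1}$, so its edge would be special. That window cannot be the second window of an echo, since the preceding one is. It would thus be the first, which has gap $d-1$, a contradiction.

Deleting all echoes leaves a pattern $c$ of length $\ell=k-da$ on distinct vertices. If $\ell=1$, the term is constant on the cell. Otherwise $H=H(c)$. Conversely, echoes can be inserted before any of the $b$ gaps of $c$ that equal $d-1$, or at the end. There are $\binom{a+b}{b}$ ways to insert $a$ echoes, and each echo contributes a factor $\kappa$ by (2). This gives (4).

**The remaining claims.** In $g_{d-1}$ there is only one window, so $m=0$. Equality then forces $a=0$, that is, $H=D$. By Lemma 4.3(ii) and $\eta\mu\to0$, we can replace all non-rooted diagrams by rooted ones, and this changes each scaled coefficient by $o_P(1)$.

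Finally, the coefficient bound and Lemma 4.2(i) give $\bar h_k=O_P(\rho^k)$. They also give $\mathbb E|g_k(v)|=O(\rho^k)$ for every $v$, since $g_k$ does not involve the seeds and we may take $S=\emptyset$. ∎

*Proof of Theorem 3.3.* It suffices to take $K=(2d-1)(j-2)+d$. Fix a cell $B$. The function $f_1$ is constant on $B$. Any GPR that is not constant on $B$ is therefore, after a shift and a positive rescaling, of the form
$$F=\gamma_1\rho^{1-d}f_K+\sum_{k=2}^{K-1}\gamma_k\rho^{1-k}u_k,\qquad\sum_k\gamma_k^2=1.$$
Apply Lemma 4.1 with $\epsilon=\rho$, together with (3) and Lemma 4.6. The leading term of $u_k$ is $h_k$, and that of $f_K$ is $g_{d-1}$. Uniformly in $\gamma$, we obtain
$$F=\mathrm{const}+\sum_{H\text{ rooted}}\eta^{|H|}\big(\Gamma_H+o_P(1)\big)Z_H,\qquad\Gamma_H=\gamma_1\mathbf 1\{H=D\}+\sum_{k=2}^{K-1}\gamma_k\beta_H(k). \tag{6}$$

**Step 1: the weights cannot cancel all small diagrams.** Suppose that $\Gamma_D=0$, and that $\Gamma_{H(c)}=0$ for all patterns of length $2\le\ell\le(d-1)(j-1)$. Then $\gamma_1=0$. Patterns with gaps $d-1$ and $1$ realize every $b\le\ell/(d-1)$. Setting $\gamma_k=0$ for $k\ge K$, we get
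$$\sum_{a\ge0}\gamma_{\ell+da}\,\kappa^a\binom{a+b}{b}=0\qquad\text{for }0\le b\le\frac{\ell}{d-1}. \tag{7}$$

Consider the $d$ consecutive lengths $(d-1)(j-2)\le\ell\le(d-1)(j-1)$. For each of them, only $a=0,\dots,j-2$ contribute to (7), and all of $b=0,\dots,j-2$ are available. The corresponding functions $a\mapsto\binom{a+b}{b}$ span the polynomials of degree at most $j-2$. Hence $\gamma_k=0$ for all $k\ge(d-1)(j-2)$. Taking $b=0$ in (7) and decreasing $\ell$ then gives $\gamma=0$.

The linear map from $\gamma$ to these coefficients is thus injective for every $\kappa>0$. Since $\kappa$ has a positive limit, there is a constant $c_0>0$ such that every unit vector $\gamma$ admits a primitive diagram $G$ with
$$|\Gamma_G|\ge c_0,\qquad |G|\le(d-1)(j-1)-1=L-(d-1).$$

**Step 2: the surviving diagram dominates all informative ones.** Write $F=F_1+F_2$, where $F_2$ consists of the terms of (6) with $|H|\ge L$. All diagrams in $F_1$ are short, so $F_1$ is a polynomial in $\mathbf Z$.

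By Lemma 4.2(iii), the terms of $F_1$ with $|H|>|G|$ have norm $O_P(\eta^{|G|+1})$. By Lemma 4.3(i), the terms with $|H|\le|G|$ and $H\ne G$ form a polynomial in the coordinates of $\mathbf Z$ other than $Z_G$. The Gaussian Gram matrix of the monomials is nonsingular, so Lemma 4.4 shows that $Z_G$ has normalized inner product $o_P(1)$ with all such polynomials, uniformly. Hence, for a constant $c_1>0$ and with probability $1-o(1)$,
$$\min_t\|F_1-t\|_B\ge c_1\eta^{|G|}\ge c_1\eta^{L-(d-1)}.$$

On the other hand, $\mu^{L+1}=\lambda^j=O(\lambda\sqrt n)$. Lemma 4.2(ii) therefore gives $\|Z_H\|_B=O_P(\lambda\mu^{|H|-L})$ for $|H|\ge L$. Consequently,
$$\|F_2\|_B=O_P(\lambda\eta^L)=O_P\big((\eta\mu)^{d-1}\big)\,\eta^{L-(d-1)}=o_P\big(\eta^{L-(d-1)}\big).$$
By Lemma 4.5, $F$ is blind on $B$. ∎

## 5 Consequences for the construction of GPRs

Under (1) there is no trade-off to tune. Clique-expansion has the cheapest steps and needs the fewest of them. The weights $(+1,-1)$ on two consecutive LPs are optimal to within one step.

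Our results concern fixed $q$, a bounded number of steps and a single seed tuple. They do not cover the initialization that is uniform on a whole community, for which the tensor walk did best in the simulations of [3]. They are also asymptotic, so they do not exclude the gain that [3] observed for the hybrid walk at $n=100$.

For $d\ge4$ and $r>d/2$ we prove lower bounds only. The exact factors in those cases, and their dependence on $q$ when $q\to0$, remain open.

## References

[1] I. Kloumann, J. Ugander and J. Kleinberg, "Block models and personalized PageRank," *PNAS* 114, 2017.

[2] P. Li, E. Chien and O. Milenkovic, "Optimizing generalized PageRank methods for seed-expansion community detection," arXiv:1905.10881.

[3] E. Chien, P. Li and O. Milenkovic, "Landing probabilities of random walks for seed-set expansion in hypergraphs," arXiv:1910.09040.

[4] T. Wu, A. Benson and D. Gleich, "General tensor spectral co-clustering for higher-order data," *NIPS*, 2016.

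[5] L. Lu and X. Peng, "High-ordered random walks and generalized Laplacians on hypergraphs," arXiv:1102.4409.

[6] L. Stephan and Y. Zhu, "Sparse random hypergraphs: Non-backtracking spectra and community detection," arXiv:2203.07346.

[7] M. Fernandez V, L. Stephan and Y. Zhu, "Achieving the Kesten–Stigum bound in the non-uniform hypergraph stochastic block model," arXiv:2604.20907.

[8] T. Schramm and A. Wein, "Computational barriers to estimation from low-degree polynomials," arXiv:2008.02269.

[9] D. Fu and Y. Sohn, "Low-degree estimation thresholds in planted hypergraphs and tensor PCA," arXiv:2605.30113.

[10] M. Simchowitz, A. El Alaoui and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," arXiv:1804.01221.

[11] S. Janson, *Orthogonal Decompositions and Functional Limit Theorems for Random Graph Statistics*, Memoirs of the AMS, 1994.

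[12] C. Jones and L. Pesenti, "Fourier analysis of iterative algorithms," arXiv:2404.07881.

[13] L. Becchetti, A. Clementi, E. Natale, F. Pasquale and L. Trevisan, "Find your place: Simple distributed algorithms for community detection," *SODA*, 2017.

[14] D. Paulin, L. Mackey and J. Tropp, "Efron–Stein inequalities for random matrices," arXiv:1408.3470.

# Supplement

## A Diagrams: Proofs

### Proof of Lemma 4.2

Substitute $N=W+\Delta$, and consider the term in which a given set $E$ of edges carries $\Delta$. Call an internal vertex *private* if all its edges belong to $E$. Split $E$ into components connected through private vertices.

Suppose that a component has $m$ edges, $f$ private vertices, and $t$ edge entries occupied by other vertices. The incidence multigraph between its edges and its private vertices is connected and has $dm-t$ links. Hence
$$f\le(d-1)m+1-t,$$
with equality exactly when this multigraph is a tree. Call the component *pendant* if it is a tree and $t\le1$. Put $f'=f-1$ for a pendant component and $f'=f$ otherwise. Then
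$$f'\le(d-1)m,\qquad\text{and}\qquad f'\le(d-1)m-1\ \text{ if }t\ge1. \tag{8}$$

We claim that the second moment of the term is at most a constant times
$$\prod_{\text{components}}n^{f'}\theta^{2m}=\prod_{\text{components}}\lambda^{2m}n^{f'-(d-1)m}. \tag{9}$$

Let $f_*$ be the total number of private vertices, and let $\nu$ be the number of pendant components. Each pendant component has an edge with $d-1$ private vertices that occur only once in $H$. To find one, root the tree at the edge with the non-private entry (any edge if $t=0$) and take a farthest edge. Select one such edge in each pendant component, and call these $d-1$ vertices its leaves.

Fix the images of all other vertices, and remove the distinctness constraints on the leaves by inclusion–exclusion. If a selected edge has no constrained leaf, the resulting sum vanishes, because $\Delta$ averages to zero over $d-1$ indices. Every other sum has at least $\nu$ constrained leaves, and so loses at least $\nu/2$ free indices. The sum over all private vertices is therefore $O(n^{f_*-\nu/2}\theta^{|E|})$.

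Distinct multilinear monomials in $W$ are orthogonal, and each arises from $O(1)$ placements of the non-private vertices. The second moment is thus
$$O\big(n^{-|H|}\,n^{|H|-f_*}\,n^{2f_*-\nu}\theta^{2|E|}\big),$$
which is (9). The term $E=\emptyset$ is $Z^W_H$, and its second moment is $O(1)$.

Each factor in (9) equals $\mu^{2f'}(\mu^2/n)^{(d-1)m-f'}$, which is at most $\mu^{2f}$. This proves (i), and the same argument applies to $\zeta_H$.

If $H$ is rooted, every component has $t\ge1$, since otherwise it would be a piece without the root. By (8), each factor is then at most $\mu^{2f+2}/n$. This proves (ii).

For (iii), write a factor as $\lambda^{2m}n^{-1-x}$, where $x=(d-1)m-1-f'\ge0$. If $m<j$, it is at most $\lambda^{2(j-1)}/n$. If $m\ge j$, shortness gives
$$x\ge(r-1)m-L\ge m-j+1.$$
Since $\lambda^2\le n$, the factor is again at most $\lambda^{2(j-1)}/n$. This tends to zero by (1). ∎

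### Proof of Lemma 4.3

Divide the pieces of $H$ into two diagrams $H_1$ and $H_2$, and reduce $Z_{H_1}Z_{H_2}$. The term with no coincidences is $Z_H$.

Any other term identifies $t\ge1$ internal vertices of $H_2$ with vertices of $H_1$. Only identified vertices can be lost, so it has $t'\le t$ lost vertices. Its coefficient is $O(n^{(t'-t)/2})=O(1)$. Therefore
$$Z_H=Z_{H_1}Z_{H_2}+\sum_{|G|<|H|}O(1)Z_G.$$
If $H_2$ does not contain the root, the same identity holds with $\zeta_{H_2}$ in place of $Z_{H_2}$. In this case identifications with the root also occur, and $H_1$ may be empty.

Deleting edges and identifying vertices preserve shortness. Both claims now follow by induction on $|H|$. For (ii) we use $\zeta_{H_2}=O_P(\mu^{|H_2|})$, from Lemma 4.2(i). ∎

### Proof of Lemma 4.4

A cell prescribes the values of boundedly many Bernoulli variables, whose means tend to $q$. Hence $\mathbb P(v\in B)$ has a positive limit that does not depend on $\sigma_v$. These events are independent for distinct vertices.

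Fix $v\ne v'$. Expand the expectation of $\mathbf 1\{v,v'\in B\}$ times a product of factors $Z^W_H(v)$ and $Z^W_H(v')$, with each $H$ primitive. In a nonzero term, every edge not contained in $S\cup\{v,v'\}$ is used by at least two factors. The same is then true of every vertex outside that set.

By the normalization, the only non-negligible terms are those in which each such vertex is used exactly twice and no internal vertex is mapped to $v$ or $v'$. Each diagram has a single piece, so the factors then pair up with identical edge sets. Paired factors have the same root and the same diagram.

This is Wick's formula for Gaussians of variance $|\mathrm{Aut}(H)|\,((1-q)/q)^{e(H)}$, where $e(H)$ is the number of edges. These Gaussians are independent across diagrams and roots, and independent of the cells. Chebyshev's inequality now proves the lemma with $Z^W_H$ in place of $Z_H$.

By Lemma 4.2(iii), there is a sequence $\delta_n\to0$ such that, outside a set of $o_P(n)$ vertices, $|Z_H-Z_H^W|\le\delta_n$ for all short primitive $H$. By Cauchy–Schwarz, discarding this set does not change the limiting moments of the $Z_H^W$. On the remaining vertices, the $Z_H$ have the same limiting moments. ∎

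### Proof of Lemma 4.5

Every subsequence has a further subsequence along which the assumed convergences and those of Lemma 4.4 hold almost surely. Fix such an outcome. If $P(\mathbf Z)$ is constant on $B$, then so is $F$, and the claim follows from the balance of $B$.

Otherwise, shift and rescale $F$ and $P$ so that $P$ has zero constant term and a coefficient vector of length one. Along a further subsequence, $P$ converges to a nonconstant polynomial $P_\infty$. We have $\|P(\mathbf Z)\|_B=O(1)$, and hence $\|F-P(\mathbf Z)\|_B\to0$.

A Gaussian vector is determined by its moments. The empirical laws of $F$ on $B\cap V_0$ and $B\cap V_1$ therefore both converge to the law of $P_\infty$ evaluated at the Gaussian vector of Lemma 4.4. That law has no atoms, so the distribution functions converge uniformly. ∎

## B Proof of Theorem 3.4

Write $\xi\prec a$ if, for all $\delta,C>0$, we have $|\xi|\le n^\delta a$ with probability at least $1-n^{-C}$ for large $n$. Operators act on the right. We use two tools.

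The first is the matrix Efron–Stein inequality [14, Theorem 4.2]. Let $X$ be a Hermitian matrix depending on $A$. Let $X^{(e)}$ be obtained by resampling $A_e$, and put $\mathcal V=\frac12\sum_e\mathbb E[(X-X^{(e)})^2\mid A]$. Then, for every integer $m\ge1$,
$$\mathbb E\,\mathrm{tr}(X-\mathbb EX)^{2m}\le(4m-2)^m\,\mathbb E\,\mathrm{tr}\,\mathcal V^m.$$
When the dimension and the entries are polynomially bounded, Markov's inequality gives
$$\|\mathcal V\|\prec a^2\ \Longrightarrow\ \|X-\mathbb EX\|\prec a. \tag{10}$$
Rectangular matrices are handled by Hermitian dilation.

The second is averaging over the seeds. For $s\in V^a$, put $\delta_s=n^a\mathbf 1_s$. The functions $n^{-a/2}\delta_s$ form an orthonormal basis. If $s$ is uniform on $V_0^a$ and the operator $X$ does not depend on $s$, it follows that
$$\mathbb E_s\|\delta_sX\|^2\le2^a\|X\|_{\mathrm{HS}}^2. \tag{11}$$

**One window.** For $1\le a,b<r$, let $\mathbf N_{a,b}:L^2(V^a)\to L^2(V^b)$ be the operator that multiplies $f(v_1,\dots,v_a)$ by $N_{v_1,\dots,v_d}$ and averages over all indices except $v_{r-b+1},\dots,v_r$. Split it as $\mathbf W_{a,b}+\boldsymbol\Delta_{a,b}$.

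In orthonormal bases, $\mathbf W_{a,b}=\sum_{\mathbf v\in V^d}W_{\mathbf v}C_{\mathbf v}$, where $C_{\mathbf v}$ has a single nonzero entry, equal to $n^{(a+b)/2-d}$. We have $\sum C_{\mathbf v}C_{\mathbf v}^*=n^{b-d}I$ and $\sum C_{\mathbf v}^*C_{\mathbf v}=n^{a-d}I$. Each multiset has at most $d!$ orderings, so (10) gives
$$\|\mathbf W_{a,b}\|\prec n^{(\max(a,b)-d)/2}\le\lambda^{-1}\theta\,n^{(a+b-2)/2}. \tag{12}$$

The operator $\boldsymbol\Delta_{a,b}$ has norm $O(\theta)$. Its output depends only on the $(a+b-r)_+$ coordinates shared with the input and on the labels of the other coordinates. Its rank is thus $O(n^{a+b-2})$, and
$$\|\boldsymbol\Delta_{a,b}\|_{\mathrm{HS}}=O\big(\theta\,n^{(a+b-2)/2}\big). \tag{13}$$

**One pattern.** Consider a pattern of length $k$ with $w$ gaps. Put $a_{i-1}=r-c_i$ and $a_w=1$. Its contribution to $h_k$ is
$$\delta_s\,\mathbf N_{a_0,a_1}\cdots\mathbf N_{a_{w-1},a_w},$$
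where $s$ lists the last $a_0$ seeds. Let $x=\sum_i(a_i-1)=(r-1)w-k$ and $\epsilon=\theta^{1/(r-1)}$. By (12) and (13), the product has operator norm $O_P(\theta^wn^x)$, and
$$\theta^wn^x=\epsilon^k(\epsilon n)^x.$$
If $r=2$, then $x=0$ for every pattern. If $3\le r\le d/2$, then $(\epsilon n)^{r-1}\le\lambda/\sqrt n\to0$.

Taking the mean is a rank-one operation, so (11) gives $\bar h_k=O_P(\epsilon^k)$. For $g_k$ we have $a_0=1$, and $\delta_s$ is replaced by the constant function $1$. Terms with $x>0$ are $o_P(\epsilon^k)$. So is the term with $x=0$, because $1\boldsymbol\Delta_{1,1}=0$. Hence $\|g_k\|=o_P(\epsilon^k)$.

Now let $k\ge(r-1)j$, so that $w\ge j$. Expand the product into words in $\mathbf W$ and $\boldsymbol\Delta$.

- A word containing a factor $\boldsymbol\Delta$ has Hilbert–Schmidt norm $O_P(\theta^wn^x)$. If it also contains a factor $\mathbf W$, this improves to $o_P(\theta^wn^x)$.
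- The word containing only factors $\mathbf W$ has rank at most $n$. Its Hilbert–Schmidt norm is $\prec\sqrt n\,\lambda^{-w}\theta^wn^x$, which is $o_P(\theta^wn^x)$ by (1).

For $k=(r-1)j$, only the term $\delta_s\boldsymbol\Delta_{1,1}^j=\theta^j\sigma$ is of leading order. By (11),
$$\|h_k-\theta^j\sigma\|=o_P(\theta^j),\qquad\|h_{k+1}\|=O_P(\epsilon^{k+1})=o_P(\theta^j).$$

**Conclusion.** Lemma 4.1 with $K=k+1$ gives, in $L^2(V)$,
$$nM_{k+1}\big(x^{(k)}-x^{(k+1)}\big)=u_k=\mathrm{const}+\theta^j\big(\sigma+o_P(1)\big).$$
Both $u_k$ and $\sigma$ have mean zero, so the constant is $o_P(\theta^j)$. The sign of $u_k$ therefore agrees with $\sigma$ on all but $o_P(n)$ vertices. ∎

## C Proof of Theorem 3.5

Let $d=r=3$, $\eta=n^{-1/6}$ and $\omega=(\kappa/n)^{1/3}=\Theta(\eta^2)$. Note that $\lambda=O(n^{1/4})$. Write $\mathbf N=\mathbf N_{2,2}=\mathbf W+\boldsymbol\Delta$, and define the walk operator $T=T_0+\mathbf N$ by
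$$(yT)(v,w)=\frac1n\sum_uy(u,v)(1+N_{uvw}).$$
With $y_0=\delta_{(s_1,s_2)}$, the function $f_k$ is obtained by averaging $y_0T^k$ over its first coordinate. Let $\Lambda_*$ be the spectral radius of $T$. Our score is the corresponding average of
$$y_0\,(I-T/\Lambda_*)\,T^3\,(T^5-\omega^3T^2)^j. \tag{14}$$
This is a GPR with $5j+4$ steps, and its weights do not use the labels.

**Step 1: two matrix estimates.** By (12), $\|\mathbf W\|\prec\eta^3$ and $\|\mathbf W_{1,1}\|\prec\eta^6$. Put $J=\mathbf W_{1,2}$, so that $\|J\|\prec\eta^3$. Let $W_w$ be the matrix $(W_{uvw})_{u,v}$. Then
$$\max_w\|W_w\|=n\|\mathbf W\|\prec\sqrt n,\qquad JJ^*=n^{-3}\sum_wW_w^2,\qquad J\mathbf WJ^*=n^{-4}\sum_wW_w^3.$$

We apply (10) to $\sum_wW_w^m$ for $m=2,3$. Resampling the hyperedge $\{u,v,w\}$ changes at most three slices. It changes $W_w^m$ by a combination, with bounded coefficients, of $O(1)$ matrices
$$E=W_w^i\,\mathbf e_x\mathbf e_y^{\mathsf T}\,W_w^{i'},\qquad x,y\in\{u,v\},\quad i+i'\le m-1,$$
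where the $\mathbf e_x$ are the standard basis vectors. Each of them satisfies $EE^{\mathsf T}\preceq\|W_w\|^{2i'}W_w^i\mathbf e_x\mathbf e_x^{\mathsf T}W_w^i$. Summing over $u,v,w$ gives $\|\mathcal V\|\prec n^{m+1}$.

The matrix $\mathbb EW_w^2$ is diagonal with entries $n(\kappa+O(\theta))$, and the entries of $\mathbb EW_w^3$ are $O(1)$. Therefore
$$\|JJ^*-\omega^3I\|\prec n^{-3/2},\qquad\|J\mathbf WJ^*\|\prec n^{-2}. \tag{15}$$

**Step 2: removing the leading eigenvalue.** The operator $T_0^2$ is the orthogonal projection onto the constants, and $\|T^2-T_0^2\|\prec\eta^3$. Hence $|\Lambda_*-1|\prec\eta^3$. Let $\psi$ be a nonnegative right Perron eigenvector with mean one. The equation $T^2\psi=\Lambda_*^2\psi$ gives $\|\psi-1\|\prec\eta^3$.

The hyperplane $\psi^\perp$ is invariant under $y\mapsto yT$ and contains $y_0(I-T/\Lambda_*)$. Identify $y\in\psi^\perp$ with its centered part $y'=y-\bar y$. Then
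$$\bar y=-\langle y',\psi-1\rangle,\qquad(yT)'=(y'T)'+\bar y\,(1\mathbf N)'.$$
On this hyperplane, $T$ thus acts as the compression $T':y'\mapsto(y'T)'$, up to an operator of norm $\prec\eta^6$.

**Step 3: rescaled coordinates.** Decompose
$$y'(u,v)=\omega\,a(v)+b(u)+\omega^{1/2}c(u,v),$$
where $a$ and $b$ have mean zero and $c$ has mean zero in each variable. Give $(a,b,c)$ the direct-sum norm, and let $\tilde T$ be the action of $T/\omega$ on $\psi^\perp$ in these coordinates. The table lists the order of the factor by which each block is multiplied, and the bound from Step 1 on that block of $\mathbf W$.

| Block | Factor | Bound for $\mathbf W$ |
|---|---|---|
| $b\to a$ | $\eta^{-4}$ | $\eta^6$ |
| $a\to a$, $b\to b$ | $\eta^{-2}$ | $\eta^6$ |
| $a\to b$, $a\to c$, $c\to b$ | at most $\eta^{-1}$ | $\eta^3$ |
| $c\to c$ | $\eta^{-2}$ | $\eta^3$ |
| $b\to c$, $c\to a$ | $\eta^{-3}$ | $\eta^3$ |

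The first three rows contribute operators of norm $\prec\eta^2$, and so does the error from Step 2. Call the contribution of the fourth row $Y$, so that $\|Y\|\prec\eta$.

The last row contributes $\omega^{-3/2}J_0$ and its adjoint, where $J_0$ is the $b\to c$ block of $J$. Both marginals of $bJ$ equal $b\mathbf W_{1,1}$, so $\|J-J_0\|\prec\eta^6$ on centered functions. By (15), the isometry $J_1=(J_0J_0^*)^{-1/2}J_0$ satisfies
$$\|\omega^{-3/2}J_0-J_1\|\prec\eta^3,\qquad\|J_1\mathbf WJ_1^*\|\prec\eta^6.$$

The operator $T_0$ contributes $(a,b,c)\mapsto(0,a,0)$. Finally, $\Delta_{uvw}=\theta(\sigma_u\sigma_v+\sigma_u\sigma_w+\sigma_v\sigma_w)$. Its blocks $b\to c$ and $c\to a$ vanish. Its block $b\to a$ contributes $\alpha X$, where
$$(a,b,c)X=(\langle b,\sigma\rangle\sigma,0,0),\qquad\alpha=\theta/\omega^2=\Theta(\lambda\eta^2)=o(1).$$
Its other blocks contribute $O(\theta\eta^{-2})=O(\eta^2)$. Altogether,
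$$\tilde T=U+Y+\alpha X+R,\qquad(a,b,c)U=(cJ_1^*,\,a,\,bJ_1),\qquad\|R\|\prec\eta^2.$$
Here $U^*=U^2$ and $U^4=U$. The operator $P=U^3$ is an orthogonal projection, and $\|PYP\|\prec\eta^4$.

**Step 4: the five-step filter.** Expand $Q=\tilde T^5-\tilde T^2$ around $U$. The constant term $U^5-U^2$ vanishes. Since $U^4=U$, the term linear in a perturbation $E$ is
$$\sum_{i=0}^4U^iEU^{4-i}-UE-EU=\sum_{i=1}^3U^iEU^{4-i}.$$
For $E=Y$ this involves only $PYP$, so its norm is $\prec\eta^4$. For $E=X$ it equals the orthogonal projection $\Sigma$ onto the span of
$$\phi_0=(\sigma,0,0),\qquad\phi_1=(0,\sigma,0),\qquad\phi_2=(0,0,\sigma J_1).$$
Indeed, $U$ permutes these three vectors cyclically, and $\xi X=\langle\xi,\phi_1\rangle\phi_0$.

Let $Q_0$ collect the terms without $X$, so that $\|Q_0\|\prec\eta^2$. All other terms have bounded rank, and they sum to $\alpha(\Sigma+o_P(1))$. Since $\|Q_0\|=o_P(\alpha)$,
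$$\|Q^j-Q_0^j-\alpha^j\Sigma\|_{\mathrm{HS}}=o_P(\alpha^j).$$

The operator $U+\alpha X$ has rank $O(n)$, while $\|(Y+R)^3\|_{\mathrm{HS}}\prec n\eta^3=\sqrt n$. Hence $\|\tilde T^3\|_{\mathrm{HS}}\prec\sqrt n$. It follows that $\|\tilde T^3Q_0^j\|_{\mathrm{HS}}\prec\sqrt n\,\eta^{2j}$, which is $o_P(\alpha^j)$ by (1). Using $P\Sigma=\Sigma$, we conclude that the operator $\Phi=\alpha^{-j}\tilde T^3Q^j$ satisfies
$$\|\Phi-\Sigma\|_{\mathrm{HS}}=o_P(1). \tag{16}$$

**Step 5: the seeds.** The coordinates of $y_0'$ are
$$\big(\omega^{-1}\delta'_{s_2},\ \delta'_{s_1},\ \omega^{-1/2}\delta'_{s_1}\otimes\delta'_{s_2}\big).$$
Let $\xi$ be the coordinate vector of $y_0(I-T/\Lambda_*)$, whose centered part is $y_0'-\big(y_0'T'+(1\mathbf N)'\big)/\Lambda_*$. In these coordinates, $T'$ has norm $O_P(\omega)$ and $(1\mathbf N)'$ has norm $o_P(\omega^{-1})$.

None of $\Phi$, $T'$ and $\Lambda_*$ depends on the seeds. Equations (11) and (16) therefore give
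$$\omega\,\xi\Phi=(\delta'_{s_2},0,0)\Sigma+o_P(1)=(\sigma,0,0)+o_P(1).$$
The first coordinate of $\xi\Phi$ is a positive multiple of the centered score defined by (14). Thresholding that score at its mean thus misclassifies $o_P(n)$ vertices. ∎
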